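# The Sharp Constant in the Minimax Mixing Time of the Metropolis-Adjusted Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Schmidler and Chen showed that the minimax mixing time of the Metropolis-adjusted Langevin algorithm (MALA) from a warm start is $\kappa\sqrt d$ up to logarithmic factors. We determine its exact asymptotics. For fixed warmness $M$ and tolerance $\epsilon$, and $\kappa$ bounded away from one and at most polynomial in $d$, it equals
$$(C_*+o(1))\,(\kappa-1)\sqrt d\;t_M(\epsilon).$$
Here $t_M(\epsilon)$ is the mixing time of an Ornstein–Uhlenbeck process started from a half-line. The universal constant $C_*$ is given by an extremal problem for periodic functions and lies in $[0.91,1.01]$. At the minimax step size, the worst-case acceptance rate is $0.452$. We also construct a single target on which no step-size schedule improves the constant, even if the schedule is chosen with knowledge of the target. The proof combines a sharp lower bound on the Dirichlet form of MALA, Gaussian symmetrization, and a reduction of arbitrary smooth potentials to periodic ones.

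## 1 Introduction

MALA is a standard method for sampling from a density $\pi\propto e^{-f}$ on $\mathbb R^d$, and two theories describe how to tune it. Optimal scaling gives exact constants and acceptance rules, but for special families of targets. Complexity theory covers every $L$-smooth and $m$-strongly convex $f$ and controls total variation, but it loses large constants and logarithms. It therefore cannot say which of two step sizes of the same order is better.

Wu, Schmidler and Chen (2022) defined the *minimax mixing time* as the value of a game. The user picks a step size, and an adversary picks the target and the warm start. Analogous games have exact solutions in nonparametric estimation (Pinsker, 1980) and in convex optimization (Drori and Teboulle, 2014). We ask whether the game for MALA has an asymptotic value, what the optimal strategies are, and whether it matters who moves first.

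### 1.1 Related work

Roberts and Rosenthal (1998) obtained the step size $d^{-1/3}$ and the acceptance rate $0.574$ for smooth product targets. Vogrinc and Kendall (2021) studied rough product targets whose second derivative has Hurst index $H$. They found the step size $d^{-1/(2+H)}$ and an acceptance rate depending on $H$. The number $0.452$ is the $H\to0$ endpoint of their family, so what is new here is its minimax meaning. Zanella, Bédard and Kendall (2017) introduced convergence of Dirichlet forms into optimal scaling.

For general targets with condition number $\kappa=L/m$, Dwivedi et al. (2019) and Lee, Shen and Tian (2020) proved mixing bounds linear in $d$. Chewi et al. (2021) found the warm-start exponent $1/2$ and introduced a cosine perturbation of a Gaussian as a hard target. Wu et al. (2022) obtained the joint order $\kappa\sqrt d$, with a gap of order $\log^6(\kappa d)$ between their bounds. Chen and Gatmiry (2023) simplified and extended the upper bound, and Altschuler and Chewi (2024) showed how to compute a warm start.

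Qin (2026) proved a spectral gap for MALA with a random step size, which gives mixing time $O(\kappa\sqrt{d\log(\kappa d)})$. Other algorithms now have better exponents (Chen, Chewi, Rakhlin and Zhang, 2026). Our subject is MALA itself.

### 1.2 Our contribution

We make two contributions. First, we prove that the normalized minimax mixing time converges and identify its limit. For every step size on the critical scale, we also find the whole worst-case total variation curve. Second, we prove that the game has an asymptotic saddle point, even when the user may choose an arbitrary schedule. For gradient descent, in contrast, schedules give a polynomial speed-up (Altschuler and Parrilo, 2025).

| | Step sizes | Upper bound | Lower bound |
|---|---|---|---|
| Wu et al. (2022) | constant | $O(\kappa\sqrt d\log^3(\kappa d))$ | $\Omega(\kappa\sqrt d/\log^3(\kappa d))$ |
| Qin (2026) | uniformly random | $O(\kappa\sqrt{d\log(\kappa d)})$ | |
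| this work | best constant or best schedule | $(C_*+o(1))(\kappa-1)\sqrt d\,t_M(\epsilon)$ | the same |

*Table 1. Worst-case mixing time of lazy MALA for fixed $M$ and $\epsilon$. The earlier upper bounds are non-asymptotic, while ours is a limit theorem.*

**Organization.** Section 2 sets up the problem. Section 3 states the results and the key lemmas, and Section 4 evaluates the constants. The main proofs are in Section 5, followed by a discussion. Three lemmas are proved in the appendices.

**Notation.** We write $\gamma,\varphi,\Phi$ for the standard normal law, density and distribution function. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(d^{-A})$ for every $A$. The constants $c,C>0$ may change from line to line and depend only on parameters that are held fixed.

## 2 Background and problem set-up

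### 2.1 MALA and its minimax mixing time

Let $\mathcal A_{d,L,m}$ be the set of densities $\pi\propto e^{-f}$ with $f\in C^2(\mathbb R^d)$ and $mI\preceq\nabla^2f\preceq LI$. For a step size $h$, let $J(x,y)$ be the joint density of
$$X\sim\pi,\qquad Y=X-h\nabla f(X)+\sqrt{2h}\,\zeta,\qquad \zeta\sim N(0,I).$$
MALA accepts a proposal with probability $\alpha(x,y)=\min\{1,J(y,x)/J(x,y)\}$. Its *acceptance rate* is $\mathbb E\,\alpha(X,Y)$.

Like Wu et al., we use the $1/2$-lazy chain, with kernel $P$. It is reversible and positive semidefinite, and
$$\mathcal E(v):=\tfrac12\mathbb E\big[\alpha(X,Y)(v(Y)-v(X))^2\big]=2\langle v,(I-P)v\rangle_\pi .$$
A law $\mu_0$ is $M$-warm if $\mu_0\le M\pi$. Write $\mu_n=\mu_0P^n$ and $t_{\rm TV}(\epsilon,\mu_0)=\inf\{n:d_{\rm TV}(\mu_n,\pi)\le\epsilon\}$. The minimax mixing time is
$$T(d,L,m,\epsilon,M)=\inf_{h>0}\ \sup_{\pi\in\mathcal A_{d,L,m}}\ \sup_{\mu_0\le M\pi}t_{\rm TV}(\epsilon,\mu_0).$$

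Throughout, we fix $\beta\ge1$, $M>1$ and $0<\epsilon<1-1/M$. Limits are taken as $d\to\infty$, uniformly over
$$1+1/\beta\le\kappa\le d^\beta .$$

### 2.2 The Ornstein–Uhlenbeck profile

Let $(\xi_t)$ be the stationary Ornstein–Uhlenbeck process with covariance $e^{-|t-s|}$. Define $q$ by $\Phi(-q)=1/M$, and set
$$D_M(t)=\max_s\big\{\mathbb P(\xi_t\ge s\mid\xi_0\ge q)-\Phi(-s)\big\}.$$
The conditional law of $\xi_t$ has a monotone density with respect to $\gamma$, so $D_M(t)$ is its total variation distance from $\gamma$.

Gaussian quadrant probabilities increase strictly with the correlation. Hence $D_M$ decreases strictly and continuously from $1-1/M$ to $0$. We write $t_M$ for its inverse. For example, $t_2(\epsilon)=-\log\sin(\pi\epsilon)$, with $\pi=3.14\ldots$

### 2.3 The trapezoid error

For $x=\bar x-w/2$ and $y=\bar x+w/2$, define
$$\rho_g(\bar x,w)=g(x)-g(y)+\tfrac12\langle w,\nabla g(x)+\nabla g(y)\rangle .$$
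This is odd in $w$ and vanishes for quadratic $g$.

Call $g:\mathbb R^p\to\mathbb R$ *admissible* if $\nabla g$ is $1$-Lipschitz. An admissible $g$ is a *pattern* if $g(x)=g_0(x)+\frac12x^\top Bx$, where $g_0$ is periodic under a cubic lattice. For a pattern, take $\bar X$ uniform on a period cell and $W\sim N(0,2I)$ independent. Parseval's identity gives
$$\Sigma_g(r):=\frac1p\mathbb E\,\rho_g(\bar X,\sqrt r\,W)^2=\frac1p\sum_\omega|\hat g_0(\omega)|^2\,\psi(r|\omega|^2),\tag{1}$$
where
$$\psi(\tau)=\mathbb E_{u\sim N(0,2\tau)}\big(2\sin\tfrac u2-u\cos\tfrac u2\big)^2=2+\tau-e^{-\tau}(2+3\tau+2\tau^2).$$
The extremal constant of this paper is
$$V=\sup\{\Sigma_g(1):\ p\ge1,\ g\text{ a pattern on }\mathbb R^p\}.\tag{2}$$
Fejér means preserve admissibility. So the supremum is unchanged if $g_0$ is required to be a nonzero trigonometric polynomial of mean zero. We call such patterns *trigonometric*.

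## 3 Main results

Let $s_*=0.75179\ldots$ be the maximizer of $s\Phi(-s)$, and put
$$C_*=\frac{\sqrt V}{4s_*\Phi(-s_*)},\qquad \ell_*=\frac{4s_*}{\sqrt V},\qquad h_\ell=\frac{\ell}{(L-m)\sqrt d}.$$

**Theorem 1.** *The minimax mixing time satisfies*
$$T(d,L,m,\epsilon,M)=(C_*+o(1))\,(\kappa-1)\sqrt d\;t_M(\epsilon),$$
*and the step size $h_{\ell_*}$ attains this asymptotic value. Moreover, $0.91\le C_*\le1.01$ and $4.40\le\ell_*\le4.85$.*

The next theorem gives the worst case for every step size on this scale.

**Theorem 2.** *Fix $\ell,t>0$ and put $a_\ell=2\Phi(-\ell\sqrt V/4)$. For the step size $h=h_\ell$, the infimum of the acceptance rate over $\mathcal A_{d,L,m}$ tends to $a_\ell$. If $nmh\,a_\ell/2\to t$, then*
$$\sup_{\pi\in\mathcal A_{d,L,m}}\ \sup_{\mu_0\le M\pi}d_{\rm TV}(\mu_n,\pi)\longrightarrow D_M(t).$$

The speed $\ell a_\ell$ has its unique maximum at $\ell_*$. The acceptance rate there is $2\Phi(-s_*)=0.452\ldots$, whatever the value of $V$.

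**Theorem 3.** *Fix $\delta\in(0,1)$. For all large $d$ there are $\pi\in\mathcal A_{d,L,m}$ and an $M$-warm $\mu_0$ with the following property. For every sequence of step sizes, lazy MALA satisfies $d_{\rm TV}(\mu_n,\pi)>\epsilon$ whenever*
$$n\le(1-\delta)\,C_*(\kappa-1)\sqrt d\;t_M(\epsilon).$$
*The sequence may depend on $\pi$ and $\mu_0$. It may also be random, provided it is independent of the starting point and of the chain's own randomness.*

The three theorems are proved in Section 5.4.

### 3.1 Mixing time upper bound

The acceptance probability can oscillate rapidly in space. We average out this oscillation by conditioning on a noisy observation of the move. Such conditioning is familiar from stochastic localization and the proximal sampler (Eldan, 2013; Lee, Shen and Tian, 2021). The next lemma shows that it costs almost nothing in the Dirichlet form. Rescaling space by $\sqrt h$ reduces any step size to $h=1$.

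**Lemma 4.** *Fix $C_0>0$ and $K\ge1$. Let $h=1$, $L\le C_0d^{-1/2}$ and $\pi\in\mathcal A_{d,L,m}$. With an independent $\zeta'\sim N(0,I)$, put*
$$Z=\tfrac12(X+Y)+\sqrt K\zeta',\qquad a(z)=\mathbb E[\alpha(X,Y)\mid Z=z].$$
*Let $\gamma_z=N(z-K\nabla f(z),KI)\otimes N(0,2I)$ and $\sigma(z)^2=\mathbb E_{\gamma_z}\rho_f^2$. The following hold for large $d$, uniformly in $\pi$.*

*(a) There is a set $\Omega$ with $\mathbb P(Z\notin\Omega)$ negligible on which $a(z)=2\Phi(-\sigma(z)/2)+o(1)$ uniformly.*

*(b) For every measurable $v:\mathbb R^d\to[0,1]$ there is a Lipschitz $\tilde v:\mathbb R^d\to[0,1]$ such that, uniformly in $v$,*
$$\mathbb E(v(X)-\tilde v(Z))^2\le d^{1/10}\mathcal E(v)+\mathrm{negl},$$
$$\mathbb E\big[a(Z)|\nabla\tilde v(Z)|^2\big]\le(1+2C_0K^{-1/2})^2\,\mathcal E(v)+\mathrm{negl}.$$

To bound $\sigma(z)$, define
$$V_K=\sup\Big\{\tfrac1p\mathbb E\,\rho_g(\bar X,W)^2:\ p\ge1,\ g\text{ admissible on }\mathbb R^p\Big\},\qquad (\bar X,W)\sim N(0,KI)\otimes N(0,2I).$$

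**Lemma 5.** *The numbers $V_K$ are finite and nonincreasing in $K$, and $\lim_{K\to\infty}V_K\le V$.*

This lemma is what makes the two bounds match. The difficulty is that $p$ may be far larger than $K$, so cutting off $g$ and tiling space would destroy the Hessian bound. Appendix A instead folds many rotated copies of $g$.

The last ingredient turns a Dirichlet form bound into a total variation curve. For a bounded random variable $v$, let $v^*$ be the nondecreasing function on $\mathbb R$ whose law under $\gamma$ is that of $v$.

**Lemma 6.** *Let $P_d$ be positive semidefinite Markov kernels, reversible for $\pi_d$. Let $0<\lambda_d\to0$ and $\mathcal G_d=(I-P_d)/\lambda_d$. Suppose that along every subsequence, all uniformly bounded $v_d$ with $v_d^*\to v$ in $L^2(\gamma)$ satisfy*
$$\liminf\,\langle v_d,\mathcal G_dv_d\rangle_{\pi_d}\ge\int (v')^2d\gamma,\tag{3}$$
*where the right side is infinite if $v\notin H^1(\gamma)$. If $n_d\lambda_d\to t>0$, then any $M$-warm starts satisfy $\limsup d_{\rm TV}(\mu_0P_d^{n_d},\pi_d)\le D_M(t)$.*

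This is an asymptotic analogue of Borell's (1985) half-space theorem. Its proof adapts Talenti's (1976) comparison argument, iterated over implicit time steps as in Vázquez (1982).

### 3.2 Mixing time lower bound

Fix a trigonometric pattern $g$ on $\mathbb R^p$ and $\ell>0$, and write $h=h_\ell$. Let $\pi_{g,\ell}\in\mathcal A_{d,L,m}$ be the product of:

- one *slow* coordinate $x_{[1]}\sim N(0,1/m)$;
- $\lfloor(d-d^{9/10})/p\rfloor$ blocks in $\mathbb R^p$, each with potential $\frac{L+m}4|x|^2+\frac{L-m}2\,h\,g(x/\sqrt h)$;
- the law $N(0,1/L)$ in each remaining coordinate.

Let $\mu_0$ be $\pi_{g,\ell}$ conditioned on $\sqrt m\,x_{[1]}\ge q$. It is $M$-warm. The combination of a slow coordinate with oscillating ones is due to Wu et al. (2022). We optimize the oscillation and add the last group to reject very large steps.

**Lemma 7.** *Consider $\pi_{g,\ell}$, with or without its slow coordinate. The acceptance rate at step size $rh$ is at most $Ce^{-cr}$ for $r\le d^{1/4}$. It is negligible, uniformly in $r$, for $r>d^{1/4}$.*

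**Proposition 8.** *For fixed $r$, the acceptance rate of $\pi_{g,\ell}$ at step size $rh$ tends to $2\Phi(-\ell\sqrt{\Sigma_g(r)}/4)$. Now run lazy MALA from $\mu_0$ with step sizes $r_1h,\dots,r_nh$, which may depend on $d$. Suppose that $n=O(1/(mh))$ and*
$$mh\sum_{j=1}^nr_j\,\Phi\Big(-\frac\ell4\sqrt{\Sigma_g(r_j)}\Big)\le t+o(1).$$
*Then $\liminf\mu_n(\sqrt m\,x_{[1]}\ge s)\ge\mathbb P(\xi_t\ge s\mid\xi_0\ge q)$ for every $s$. In particular, $\liminf d_{\rm TV}(\mu_n,\pi_{g,\ell})\ge D_M(t)$.*

The saddle point comes from the next lemma. It says that no other step size does better on a pattern that is nearly worst for $h_{\ell_*}$.

**Lemma 9.** *Along any sequence of trigonometric patterns with $\Sigma_g(1)\to V$,*
$$\sup_{r>0}\ r\,\Phi\big(-s_*\sqrt{\Sigma_g(r)/V}\big)\longrightarrow\Phi(-s_*).$$

Lemmas 7 and 9 are proved in Appendix B.

## 4 Numerical values of the constants

For every real $c$, expanding the exponential gives
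$$e^\tau\big(\tau\psi'(\tau)-c\psi(\tau)\big)=2\tau^3+\sum_{k\ge3}\frac{(1-c)k-2c}{k!}\,\tau^k.\tag{4}$$
For $c=2$ the cubic coefficient is positive and all later ones are negative. So $\chi(\tau)=\psi(\tau)/\tau^2$ has a unique maximum, namely $\chi(1.64\ldots)=0.4663\ldots$

For a pattern, $\sum_\omega|\omega|^4|\hat g_0(\omega)|^2$ is at most the average of $\|\nabla^2g\|_F^2$, which is at most $p$. Hence (1) gives $V\le0.467$.

For a lower bound, take $p=1$ and the square wave $g''(x)=\operatorname{sign}\sin(\sqrt{1.6}\,x)$. Its first three harmonics give
$$V\ge\frac8{\pi^2}\Big(\chi(1.6)+\frac{\chi(14.4)}9+\frac{\chi(40)}{25}\Big)=0.3858\ldots$$
Since $\Phi(-s_*)=0.22608\ldots$, the intervals in Theorem 1 follow.

An admissible cosine has $\Sigma_g(1)\le\frac12\max\chi<0.234$. The perturbation used in the earlier lower bounds is therefore not extremal.

## 5 Proofs

We use the following published results. Here $G,G'$ are independent standard Gaussian vectors.

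- **(F1)** (Pisier, 1986) For convex $\Theta$ and locally Lipschitz $F$, we have $\mathbb E\,\Theta(F(G)-\mathbb EF)\le\mathbb E\,\Theta(\frac\pi2\langle\nabla F(G),G'\rangle)$. Consequently, if $G$ has dimension at most $2d$ and $|\nabla F|\le b(1+|G|/\sqrt d)$, then $\mathbb Ee^{k|F-\mathbb EF|/b}\le C_k$ for each fixed $k$ and large $d$.
- **(F2)** (Chatterjee, 2009, Theorem 2.2) For $F\in C^2$ with finite fourth moment, the total variation distance from $F(G)$ to the normal law with the same mean and variance is at most $2\sqrt5\,(\mathbb E|\nabla F|^4\,\mathbb E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F$.
- **(F3)** (Lee, Shen and Tian, 2020, Corollary 6) For $X\sim\pi\in\mathcal A_{d,L,m}$, we have $\mathbb P(|\nabla f(X)|\ge\sqrt{Ld}+u\sqrt L)\le3e^{-u}$.
- **(F4)** (Caffarelli, 2000) Every $m$-strongly log-concave law is an $m^{-1/2}$-Lipschitz image of $G$.
- **(F5)** (Ehrhard, 1984) For Lipschitz $F$, we have $\int((F^*)')^2d\gamma\le\mathbb E|\nabla F(G)|^2$.

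### 5.1 Proof of Lemma 4

We use the coordinates $(\bar x,w)$ and write $U^-(\bar x,w)=U(\bar x,-w)$ for any function $U$. Call $z$ *regular* if $|\nabla f(z)|\le2d^{3/10}$. By (F3) and smoothness, both $|\nabla f(X)|$ and $|\nabla f(Z)|$ are at most $d^{3/10}$ outside a negligible event.

**Step 1: the conditional laws.** Fix a regular $z$ and let $F=f-f(z)-\langle\nabla f(z),\cdot-z\rangle$. Completing the square shows that the law of $(\frac12(X+Y),\,Y-X)$ given $Z=z$ is $J_z\propto e^U\gamma_z$, where
$$U=-F(x)-\tfrac12\langle w,\nabla F(x)\rangle+U_2,\qquad U_2=-\tfrac14|\nabla f(x)|^2 .$$
Moreover, $\alpha e^U=e^{\min(U,U^-)}$.

We have no control of third derivatives, so we replace one gradient by a difference quotient. With $\eta=d^{-1/3}$, put
$$U_1=-F(x)-\frac{F(x+\eta w)-F(x-\eta w)}{4\eta},\qquad \hat U=U_1+U_2,\qquad H=\min(\hat U,\hat U^-).$$
Let $G\in\mathbb R^{2d}$ be the standardization of $(\bar x,w)$ under $\gamma_z$, and let $\Gamma=1+|G|/\sqrt d$. Since $|x-z|+|w|\le C\sqrt d\,\Gamma$, differentiation gives
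$$|\nabla U|+|\nabla U_1|\le C\Gamma,\qquad|\nabla U_2|\le Cd^{-1/5}\Gamma,\qquad\|\nabla^2U_1\|\le Cd^{-1/6}.\tag{5}$$

Define the probability measures $\nu_z\propto e^{\min(U,U^-)}\gamma_z$ and $\hat\nu_z\propto e^H\gamma_z$. A function and its reflection have the same $\gamma_z$-mean. By (F1), the densities of $J_z,\nu_z,\hat\nu_z$ with respect to $\gamma_z$, and their reciprocals, are therefore bounded in every fixed $L^k(\gamma_z)$. Thus an event that is negligible for one of the four measures is negligible for all. The same bounds give $a(z)\ge c$.

**Step 2: the replacement error.** We have $U-\hat U=e/2$, where
$$e(x,w)=\frac{f(x+\eta w)-f(x-\eta w)}{2\eta}-\langle w,\nabla f(x)\rangle$$
does not depend on $z$. It is odd in $w$, and $|\nabla_we|\le L\eta|w|$.

Given $X$, (F1) shows that $e(X,\sqrt2\zeta)/\eta$ has bounded exponential moments. The actual increment is $\sqrt2\zeta-\nabla f(X)$. Outside a negligible event, this shift changes $e$ by at most $C\eta d^{3/10}=Cd^{-1/30}$. Hence $\mathbb P(|e|>d^{-1/40})\le p_d$ for a negligible $p_d$.

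Let $\Omega$ be the set of $z$ with $|\nabla f(z)|\le d^{3/10}$ and $J_z(|e|>d^{-1/40})\le\sqrt{p_d}$. By Markov's inequality, $\mathbb P(Z\notin\Omega)$ is negligible. For $z\in\Omega$, Step 1 and the reflection symmetry of $\gamma_z$ give
$$|U-\hat U|+|U^--\hat U^-|\le d^{-1/40}\quad\text{outside a negligible event.}\tag{6}$$

**Step 3: part (a).** Take any sequence of targets and points $z\in\Omega$. Pass to a subsequence on which the $\gamma_z$-covariance of $(U_1,U_1^-)$ converges. By (5) and (F2), each centered linear combination converges to a normal law, possibly degenerate. So the centered pair converges to an exchangeable Gaussian pair $(A,B)$.

The variance of $U_2$ tends to zero. By (6) and (F1), the centered pair $(U,U^-)$ therefore has the same limit, and its exponential moments converge. Hence
$$a(z)\to\frac{\mathbb E\min(e^A,e^B)}{\mathbb Ee^A}=2\Phi(-\sigma/2),\qquad\sigma^2=\operatorname{Var}(B-A).$$
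The equality holds because tilting by $e^A$ gives $B-A$ the law $N(-\sigma^2/2,\sigma^2)$. Finally, $U^--U=\rho_f+U_2^--U_2$, so $\sigma(z)\to\sigma$.

**Step 4: a local variance bound.** For regular $z$, define
$$\tilde v(z)=\mathbb E_{\hat\nu_z}v(x),\qquad\mathcal D(z)=\mathbb E_{\hat\nu_z}(v(y)-v(x))^2 .$$
Under $\gamma_z$, the pair $(x,y)$ is Gaussian with correlation $1-1/(K+\frac12)$ in each coordinate. The Hermite expansion gives $\operatorname{Var}_{\gamma_z}v(x)\le C\,\mathbb E_{\gamma_z}(v(y)-v(x))^2$. The densities in Step 1 lie in $[d^{-1/30},d^{1/30}]$ outside negligible events. Changing measure twice yields
$$\mathbb E_{J_z}(v(x)-\tilde v(z))^2+\operatorname{Var}_{\hat\nu_z}v(x)\le Cd^{1/15}\mathcal D(z)+\mathrm{negl}.\tag{7}$$

**Step 5: the sharp gradient bound.** In this step, unmarked expectations and $L^2$ norms refer to $\hat\nu_z$. Put $\bar v=(v(x)+v(y))/2$. By symmetry, $\tilde v(z)=\mathbb E\bar v$. Up to normalization, the Lebesgue density of $\hat\nu_z$ depends on $z$ only through the factor $e^{-|z-\bar x|^2/(2K)}$. Therefore $\nabla\tilde v(z)=K^{-1}\operatorname{Cov}(\bar v,\bar x)$.

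Fix a unit vector $b$. Write $\partial$ and $\bar\partial$ for the derivatives in direction $b$ with respect to $w$ and $\bar x$. For smooth $v$,
$$\partial\,(v(y)-v(x))=\bar\partial\,\bar v .$$
Integrate both sides by parts against $\hat\nu_z$. With the score $S=\frac12\langle b,w\rangle-\partial H$, this gives
$$\mathbb E\big[S\,(v(y)-v(x))\big]=\langle b,\nabla\tilde v(z)\rangle-\operatorname{Cov}(\bar v,\bar\partial H).\tag{8}$$
The identity extends to bounded measurable $v$ by approximation.

Almost everywhere, $\nabla H$ equals $\nabla\hat U$ or $\nabla\hat U^-$. By (5), the directional derivatives of $U_1$ and $U_1^-$ are $Cd^{-1/6}$-Lipschitz. They are thus within $Cd^{-1/6}$ of their $\gamma_z$-means in $L^4(\gamma_z)$, and hence in $L^2(\hat\nu_z)$. The means of $\bar\partial U_1$ and $\bar\partial U_1^-$ coincide, so $\operatorname{Var}(\bar\partial H)\le Cd^{-1/3}$. By (7), the covariance in (8) is at most $o(1)\sqrt{\mathcal D(z)}+\mathrm{negl}$ in absolute value.

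For the derivative in $w$, we compute
$$\nabla_wU_1=\frac1{8\eta}\int_{-\eta}^{\eta}\nabla^2f(x+tw)\,w\,dt+O(L\eta|w|).$$
Under $\gamma_z$, the conditional mean of $w$ given $x+tw$ has mean square at most $4d/K$. Hence $|\mathbb E_{\gamma_z}\nabla_wU_1|\le C_0K^{-1/2}+o(1)$, and so $\|\partial H\|_2\le C_0K^{-1/2}+o(1)$.

Integration by parts gives $\mathbb E[S\langle b,w\rangle]=1$. Thus $\|S\|_2^2=\frac12-\mathbb E[S\,\partial H]$, which implies $\|S\|_2\le2^{-1/2}+\|\partial H\|_2$. Applying Cauchy–Schwarz in (8), we obtain
$$|\nabla\tilde v(z)|\le\big(2^{-1/2}+C_0K^{-1/2}+o(1)\big)\sqrt{\mathcal D(z)}+\mathrm{negl}\tag{9}$$
for every regular $z$.

**Step 6: part (b).** Multiply $\tilde v$ by $\min\{1,(2-d^{-3/10}|\nabla f(z)|)_+\}$ and extend it by zero. By (9), the result has a bounded Lipschitz constant, and it is unchanged on $\Omega$.

For $z\in\Omega$, (6) gives $\nu_z\ge(1-o(1))\hat\nu_z$ outside a negligible event. Consequently,
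$$2\mathcal E(v)=\mathbb E\big[a(Z)\,\mathbb E_{\nu_Z}(v(y)-v(x))^2\big]\ge(1-o(1))\,\mathbb E[1_\Omega(Z)a(Z)\mathcal D(Z)]-\mathrm{negl}.$$
Combining this with (7), (9) and $a(z)\ge c$ proves both inequalities. ∎

### 5.2 Proof of Lemma 6

Let $u_0=d\mu_0/d\pi_d$. Fix $k$, put $\tau=t/k$, and define $u_j=(I+\tau\mathcal G_d)^{-j}u_0$. The resolvent is a Markov operator preserving $\pi_d$, so $0\le u_j\le M$. Since the spectrum of $P_d$ lies in $[0,1]$,
$$\limsup_d\|P_d^{n_d}u_0-u_k\|_2\le M\sup_{y\ge0}|e^{-y}-(1+y/k)^{-k}|,\tag{10}$$
and the right side tends to zero as $k\to\infty$.

By Helly's theorem, every subsequence has a further subsequence on which $u_j^*\to U_j$ in $L^2(\gamma)$ for all $j\le k$. Write $U\prec U'$ if $\int_s^\infty(U'-U)\,d\gamma\ge0$ for all $s$. By Jensen's inequality for the resolvent, $U_j\prec U_{j-1}$. So $I_j(s):=\int_s^\infty(U_{j-1}-U_j)\,d\gamma$ is nonnegative.

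Let $\phi$ be the projection of $\mathbb R$ onto an interval. It is nondecreasing and $1$-Lipschitz, so
$$\tau\langle\phi(u_j),\mathcal G_d\phi(u_j)\rangle\le\tau\langle\phi(u_j),\mathcal G_du_j\rangle=\langle\phi(u_j),u_{j-1}-u_j\rangle\le\int\phi(u_j^*)(u_{j-1}^*-u_j^*)\,d\gamma .$$
The last step is the Hardy–Littlewood inequality. For the interval $[0,M]$, (3) shows that $U_j\in H^1(\gamma)$. For the interval $[U_j(s_1),U_j(s_2)]$, (3) and integration by parts give
$$\tau\int_{s_1}^{s_2}(U_j')^2\varphi\,ds\le\int_{s_1}^{s_2}U_j'\,I_j\,ds .$$
Since $s_1<s_2$ are arbitrary and $I_j\ge0$, we get $\tau\varphi U_j'\le I_j$ almost everywhere.

Let $\mathcal Nv=-v''+sv'$ and $G_j=(I+\tau\mathcal N)^{-j}M1_{[q,\infty)}$. These functions satisfy the corresponding equality $\tau\varphi G_j'=\int_s^\infty(G_{j-1}-G_j)\,d\gamma$. Clearly $U_0\prec G_0$.

Suppose that $U_{j-1}\prec G_{j-1}$, and put $\Theta(s)=\int_s^\infty(U_j-G_j)\,d\gamma$. Subtracting the two relations gives
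$$\tau\varphi\,(\Theta'/\varphi)'\ge\Theta,\qquad\Theta(\pm\infty)=0 .$$
At a positive maximum of $\Theta$, the function $\Theta'/\varphi$ would vanish and be strictly increasing, which is impossible. So $U_j\prec G_j$. By induction,
$$\lim\tfrac12\|u_k-1\|_1=\sup_s\int_s^\infty(U_k-1)\,d\gamma\le\tfrac12\|G_k-1\|_{L^1(\gamma)} .$$
The right side tends to $D_M(t)$ as $k\to\infty$. Together with (10), this proves the lemma. ∎

### 5.3 Proof of Proposition 8

Rescale so that $h=1$. Then $\theta:=(L-m)/2=\ell/(2\sqrt d)$ and $m\le Cd^{-1/2}$.

**Step 1: acceptance rates.** Fix $R>1$. Apply Lemma 4 at a step size $r\in[1/R,R]$, with or without the slow coordinate. Only the blocks contribute to $\rho_f$, and their contributions are independent and centered under $\gamma_z$.

Each contribution has variance $\theta^2\mathbb E\rho_g(\bar X,\sqrt rW)^2$, where $\bar X$ is Gaussian with covariance $rKI$. As $K\to\infty$, $\bar X$ becomes uniform modulo the period, uniformly in its mean. So $\sigma(z)^2$ approaches $\ell^2\Sigma_g(r)/4$, and
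$$\lim_{K\to\infty}\limsup_{d\to\infty}\sup_{r\in[1/R,R]}\mathbb E\Big|a(Z)-2\Phi\Big(-\frac\ell4\sqrt{\Sigma_g(r)}\Big)\Big|=0.\tag{11}$$
This proves the first claim.

**Step 2: decoupling.** Define an auxiliary chain from the same random inputs. It skips the steps with $r_j>d^{1/4}$. At the other steps, it uses the acceptance probability $\alpha'$ computed without the slow coordinate.

The slow coordinate contributes $R_0=\frac14m^2r_j(x_{[1]}^2-y_{[1]}^2)$ to the log acceptance ratio, and $|\alpha-\alpha'|\le\alpha'(e^{|R_0|}-1)$. In stationarity the two factors are independent. Lemma 7 therefore gives
$$\mathbb E|\alpha-\alpha'|\le Ce^{-cr_j}(mr_j)^{3/2}\le Cm^{3/2}.$$
The skipped steps have negligible acceptance rate, and the true chain stays $M$-warm. So the two chains disagree with probability at most $Mn(Cm^{3/2}+\mathrm{negl})=o(1)$.

From now on we use the auxiliary chain. Its last $d-1$ coordinates form a lazy MALA chain started at equilibrium, with kernels $P_j$. Let $A_j$ indicate that step $j$ moves.

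**Step 3: a law of large numbers.** Fix $j$. For $i<j$, let $v_i$ be the conditional mean of $A_j$ given the state after step $i$. Then $v_{i-1}=P_iv_i$. Since $0\preceq P_i\preceq I$,
$$\tfrac12\sum_{i<j}\mathcal E_i(v_i)\le\sum_{i<j}\big(\|v_i\|_2^2-\|v_{i-1}\|_2^2\big)\le1 .$$
So all but $2d^{1/4}$ indices $i$ have $\mathcal E_i(v_i)\le d^{-1/4}$.

Take such an $i$ with $r_i\in[1/R,R]$. By reversibility,
$$\operatorname{Cov}(A_i,A_j)=\tfrac12\mathbb E\big[(\alpha'-\mathbb E\alpha')\,v_i(X)\big].$$
Lemma 4(b) lets us replace $v_i(X)$ by $\tilde v_i(Z)$ at a cost of $o(1)$. The resulting expression is at most $\mathbb E|a(Z)-\mathbb E\alpha'|$ in absolute value. By (11), these covariances tend to zero uniformly.

It follows that $m\sum_jr_jA_j1\{1/R\le r_j\le R\}$ has variance at most $Cm^2n(d^{1/4}+o(n))=o(1)$. By (11), its mean is at most $t+o(1)$. The remaining steps contribute at most $Cnm(1/R+\sup_{r\ge R}re^{-cr})$ in expectation. Letting $R\to\infty$, we conclude that $m\sum_jr_jA_j\le t+o(1)$ in probability.

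**Step 4: the slow coordinate.** Condition on $(A_j)$. At each accepted step, $u=\sqrt m\,x_{[1]}$ moves to $(1-mr_j)u+\sqrt{2mr_j}\,\zeta_j$, where the $\zeta_j$ are independent standard Gaussians and $mr_j\le Cd^{-1/4}$. Its final value is therefore
$$\Pi u_0+\sqrt{(1+o(1))(1-\Pi^2)}\;\zeta,\qquad\Pi=\prod_j(1-mr_jA_j).$$
Up to $o(1)$, this is the Ornstein–Uhlenbeck process at time $-\log\Pi$, whose density is at most $M\varphi$. By Step 3, that time is at most $t+o(1)$ in probability. Since $\mathbb P(\xi_t\ge s\mid\xi_0\ge q)$ is continuous and decreasing in $t$, the claim follows. ∎

### 5.4 Proofs of the theorems

**Proof of Theorem 2.** Rescale so that $h=1$. Then $L\le C_0d^{-1/2}$ with $C_0=\ell(1+\beta)$. Also $m\ge\ell d^{-\beta-1/2}$, so negligible quantities are $o(m)$.

Any potential in the class is $f=\frac{L+m}4|x|^2+\frac{L-m}2g$ with $g$ admissible. Hence $\sigma(z)^2\le\ell^2V_K/4$. By Lemma 4(a),
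$$a(z)\ge2\Phi(-\ell\sqrt{V_K}/4)-o(1)\quad\text{on }\Omega.\tag{12}$$
By Lemma 5, every acceptance rate is therefore at least $a_\ell-o(1)$.

We next verify (3) for an arbitrary sequence of targets, with $\lambda_d=ma_\ell/2$. Here $\langle v,\mathcal G_dv\rangle=\mathcal E(v)/(ma_\ell)$. We may assume that $0\le v_d\le1$ and $\mathcal E(v_d)=O(m)$. By Lemma 4(b), $v_d(X)-\tilde v_d(Z)\to0$ in $L^2$. Rearrangement is an $L^2$ contraction, so $\tilde v_d(Z)^*\to v$.

Now $Z$ equals $X-\frac12\nabla f(X)$ plus an independent $N(0,(K+\frac12)I)$ vector, and the map $x\mapsto x-\frac12\nabla f(x)$ is $1$-Lipschitz. By (F4), $Z$ is a $(1/m+K+\frac12)^{1/2}$-Lipschitz image of a standard Gaussian. Lower semicontinuity, (F5), Lemma 4(b) and (12) give
$$\int(v')^2d\gamma\le\liminf\frac{\mathbb E|\nabla\tilde v_d(Z)|^2}m\le\frac{(1+2C_0K^{-1/2})^2}{2\Phi(-\ell\sqrt{V_K}/4)}\,\liminf\frac{\mathcal E(v_d)}m .$$
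Letting $K\to\infty$ and using Lemma 5 proves (3). Lemma 6 now gives the upper bound $D_M(t)$.

The two reverse inequalities follow from Proposition 8 with all $r_j=1$, on letting $\Sigma_g(1)\to V$. ∎

**Proof of Theorem 3.** Take $\ell=\ell_*$, so that $C_*(\kappa-1)\sqrt d=1/(mh\,\Phi(-s_*))$. By Lemma 9, choose $g$ for which the supremum there is at most $(1+\delta)\Phi(-s_*)$.

Every deterministic schedule of the stated length then satisfies the hypothesis of Proposition 8 with $t=(1-\delta^2)t_M(\epsilon)$, and $D_M(t)>\epsilon$. The proposition applies to arbitrary sequences of schedules, so its bound is uniform over schedules. The same half-space witnesses the bound for all of them. Averaging therefore extends it to random schedules. ∎

**Proof of Theorem 1.** Theorem 2, with $\ell=\ell_*$ and any $t>t_M(\epsilon)$, gives the upper bound. Theorem 3 gives the lower bound. The numerical intervals were obtained in Section 4. ∎

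## 6 Discussion

The minimax mixing time of MALA separates into three factors. The term $(\kappa-1)\sqrt d$ measures how much the Hessian can oscillate. The term $t_M(\epsilon)$ comes from Gaussian isoperimetry. The constant $C_*$ comes from the worst trapezoid error. Knowing the target and varying the step size give no worst-case gain, even in the constant.

Some questions remain. We have no closed form for $V$, only the formula (2) and the bounds $0.385\le V\le0.467$. In particular, we do not know whether patterns in higher dimension beat the best square wave. Our $o(1)$ terms have no explicit rate, and $M$ and $\epsilon$ are fixed. Finally, Theorem 3 does not cover step sizes that depend on the current state.

## Appendix A. Lemmas related to the upper bound

### A.1 Proof of Lemma 5

The function $\rho_g$ is odd in $w$ and satisfies $|\nabla_w\rho_g|\le|w|/2$. The Gaussian Poincaré inequality gives $V_K\le1$. A Gaussian of larger variance is a mixture of translates of a Gaussian of smaller variance, so $V_K$ decreases to a limit $V_\infty$. We must construct patterns whose values approach $V_\infty$.

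Put
$$\mathcal Q(\mathcal H)=\int_0^1(1+2s)\big(\mathcal H(s)-\mathcal H(1)\big)\,ds .$$
Direct integration gives $\psi(\tau)=\tau^2\mathcal Q(s\mapsto e^{-\tau s})$. To a pattern we attach the convex nonincreasing function $\mathcal H(s)=\frac1p\sum_\omega|\omega|^4|\hat g_0(\omega)|^2e^{-s|\omega|^2}\in[0,1]$. For $x$ uniform on a period cell,
$$\Sigma_g(1)=\mathcal Q(\mathcal H),\qquad\frac1p\mathbb E|\nabla g_0(x+\sqrt{2t}\,\zeta)-\nabla g_0(x)|^2=2\int_0^t\mathcal H.\tag{13}$$

**Step 1: choosing a scale.** We find a sequence of variances $r\to\infty$ and smooth admissible functions $g$, in dimensions $p$, with the following property. Let $X\sim N(0,rI)$, $\bar X\sim N(0,(r-\frac12)I)$ and
$$B=\mathbb E\nabla^2g(X),\qquad g_0(x)=g(x)-\langle\mathbb E\nabla g(X),x\rangle-\tfrac12x^\top Bx .$$
Then
$$\frac1p\mathbb E\rho_g(\bar X,W)^2\to V_\infty,\qquad\frac1p\mathbb E|\nabla g_0(X)|^2=o\Big(\frac r{\log r}\Big).\tag{14}$$

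The argument is a square-function estimate in the spirit of Dorronsoro (1985). Given $\eta>0$, take a large $r_0$ with $V_{r_0-1/2}\le V_\infty+\eta$. Take $r_1$ with $\int_{r_0}^{r_1}dr/(r\log r)>1/\eta$. Choose a smooth admissible $g$ with value at least $V_\infty-\eta$ in the definition of $V_{r_1-1/2}$.

Let $Z_s$ be the position of a Brownian motion at time $r_1-s$. Put $B_s=\mathbb E[\nabla^2g(Z_0)\mid Z_s]$ and $b(s)=\frac1p\mathbb E\|B_s\|_F^2\in[0,1]$. Itô's isometry gives
$$\Delta(r):=\frac1p\mathbb E\big|\nabla g(Z_0)-\mathbb E[\nabla g(Z_0)\mid Z_r]-B_r(Z_0-Z_r)\big|^2=\int_0^r(b(s)-b(r))\,ds .$$
Since $\Delta(r)/r^2=-\frac d{dr}\big(\frac1r\int_0^rb\big)$, its integral is at most one. Hence $\Delta(r)\le\eta r/\log r$ for some $r\in[r_0,r_1]$.

Now center $\bar X$ at $Z_r$. The variable $V_\infty+\eta-\frac1p\mathbb E[\rho_g^2\mid Z_r]$ is nonnegative and has mean at most $2\eta$. By Markov's inequality, some value of $Z_r$ makes it at most $6\eta$ and makes the conditional version of $\Delta(r)$ at most $3\eta r/\log r$. Translating this value to the origin and letting $\eta\to0$ proves (14).

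**Step 2: the Gaussian analogue of (13).** Let $X_s\sim N(0,rI)$ be jointly Gaussian with $X$, with cross-covariance $(r-s)I$. Put $c(s)=\frac1p\mathbb Eg_0(X)g_0(X_s)$. Gaussian interpolation gives
$$c'(s)=-\tfrac1p\mathbb E\langle\nabla g_0(X),\nabla g_0(X_s)\rangle,\qquad \mathcal H_r(s):=c''(s)=\tfrac1p\mathbb E\langle\nabla^2g_0(X),\nabla^2g_0(X_s)\rangle .$$
By the Hermite expansion, $\mathcal H_r$ is convex and nonincreasing on $[0,r]$, with values in $[0,1]$. Pass to a subsequence with $\mathcal H_r\to\mathcal H$ pointwise. We claim that $\mathcal Q(\mathcal H)=V_\infty$.

The pair $(X,Y)=(\bar X-W/2,\bar X+W/2)$ has the law of $(X,X_1)$. With $\varrho=1-1/r$ and $\phi(x)=\langle x,\nabla g_0(x)\rangle$,
$$\rho_g=g_0(X)-g_0(Y)+\tfrac12\langle Y-\varrho X,\nabla g_0(X)\rangle-\tfrac12\langle X-\varrho Y,\nabla g_0(Y)\rangle+\frac{\phi(Y)-\phi(X)}{2r}.$$
The last term has mean square at most $\mathbb E|\nabla\phi|^2/(2r^2)\le Cp/r$. Put $u=1+\varrho$. By Gaussian integration by parts, the sum of the other terms has mean square $p$ times
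$$2(c(0)-c(1))-\tfrac u2c'(0)+\tfrac{u(5-u)}2c'(1)-\tfrac{u^2}2c''(1).$$
Express $c(1)$ and $c'(1)$ through $c(0)$, $c'(0)$ and $c''$. The coefficient of $c'(0)$ becomes $-1/(2r^2)$, and $|c'(0)|\le r$. What remains is $\mathcal Q(\mathcal H_r)+O(1/r)$. The claim follows from (14).

**Step 3: folding.** Rotate so that $B$ is diagonal, and put $D_j^2=\mathbb E(\partial_jg_0(X))^2$. By (14), there is $\eta_r\to0$ such that all but $o(p)$ coordinates satisfy $D_j^2\le\eta_rr/\log r$. Call these coordinates *light* and the others *heavy*.

Smoothing and rescaling a triangle wave gives a smooth periodic $\Psi_1$ with mean $0$, mean square $1$ and $|\Psi_1'|\le1$. The mean $\lambda$ of $(\Psi_1')^2$ can be made arbitrarily close to one. Let $\Psi=\sqrt r\,\Psi_1(\cdot/\sqrt r)$, so that $\|\Psi''\|_\infty\le C/\sqrt r$.

We view $x\in\mathbb R^{Np}$ as an $N\times p$ matrix. Define the matrix $A(x)$ by $A(x)_{ij}=\Psi(x_{ij})$ for light $j$. For heavy $j$, let $A(x)_{ij}$ be a constant, drawn independently as $\Psi$ of a uniform phase. Let $O$ be a Haar orthogonal $N\times N$ matrix and $\mathbf B=I_N\otimes B$. Set
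$$G_0(x)=\sum_{i=1}^Ng_0\big((OA(x))_i\big),\qquad G(x)=G_0(x)+\tfrac12\langle x,\mathbf Bx\rangle ,$$
where $(\cdot)_i$ denotes a row. The function $G_0$ is periodic.

Let $\Xi(x)$ be $O^\top$ times the matrix with rows $\nabla g_0((OA(x))_i)$. Then $\partial_{ij}G_0=\Psi'(x_{ij})\Xi_{ij}$ for light $j$, and $\partial_{ij}G_0=0$ for heavy $j$.

As a function of $A$, the sum defining $G_0$ has Hessian between $-(I+\mathbf B)$ and $I-\mathbf B$. The matrices $I\pm\mathbf B$ are diagonal and nonnegative, and $\Psi$ contracts each coordinate. Hence
$$|G(x+u)-G(x)-\langle\nabla G(x),u\rangle|\le\tfrac12|u|^2+\sum_{i,\ j\text{ light}}|\Xi_{ij}|\min\big\{\tfrac12\|\Psi''\|_\infty u_{ij}^2,\ 2|u_{ij}|\big\}.$$
Fix $\delta>0$ and put $\Lambda=1+\delta$. The right side is at most
$$\tfrac\Lambda2|u|^2+e(x),\qquad e(x)=\frac2\delta\sum_{i,\ j\text{ light}}\Xi_{ij}^2\,1\{|\Xi_{ij}|\,\|\Psi''\|_\infty>\delta\}.\tag{15}$$

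**Step 4: restoring the Hessian bound.** We use the convex envelope formula of Azagra, Le Gruyer and Mudarra (2018). Put
$$G^+(y)=\inf_x\big\{G(x)+\langle\nabla G(x),y-x\rangle+\tfrac\Lambda2|y-x|^2+e(x)\big\}.$$
Let $E$ be the convex envelope of $F=G^++\frac\Lambda2|\cdot|^2$, and set $\tilde G=E-\frac\Lambda2|\cdot|^2$.

For fixed $u$, the convex function $E(\cdot+u)+E(\cdot-u)-2\Lambda|u|^2$ lies below $2F$, and hence below $2E$. Thus $\nabla\tilde G$ is $\Lambda$-Lipschitz. Translation by a period adds the same affine function to $G$ and to $\tilde G$, so $\tilde G-G$ is periodic. Therefore $\tilde G/\Lambda$ is a pattern.

By (15), $G^+\ge G$. Each lower paraboloid supplied by (15) becomes affine after adding $\frac\Lambda2|\cdot|^2$, so it lies below $\tilde G$. Since also $\tilde G\le G^+$,
$$|\tilde G(x+u)-G(x)-\langle\nabla G(x),u\rangle|\le\tfrac\Lambda2|u|^2+e(x).$$
Compare this with the Taylor bound for $\tilde G$ at $\pm u$, and optimize over $u$. We obtain
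$$|\nabla\tilde G(x)-\nabla G(x)|^2\le4\Lambda\,e(x).\tag{16}$$

**Step 5: the limit $N\to\infty$.** Fix $r$ and $t$. Let $x$ be uniform on a period cell and $x'=x+\sqrt{2t}\,\zeta$. The rows of $\mathbf A=(A(x),A(x'))$ are i.i.d., bounded and centered. Let $(Y,Y')$ be a centered Gaussian vector with their covariance $\Sigma$. Both $Y$ and $Y'$ have law $N(0,rI)$.

*Claim.* The matrix $(\Xi(x),\Xi(x'))$ can be coupled, with mean squared Frobenius error $o(N)$, to a matrix independent of $(x,x')$ whose rows are i.i.d. centered Gaussians with the covariance of $(\nabla g_0(Y),\nabla g_0(Y'))$.

This follows from the conditioning argument for Haar matrices used in message passing (Rangan, Schniter and Fletcher, 2019). Write $\mathbf A=Q_0(\mathbf A^\top\mathbf A)^{1/2}$, where $Q_0$ has orthonormal columns. We can realize $OQ_0$ as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$ for an independent standard Gaussian $N\times2p$ matrix $\Gamma$. By the law of large numbers, $O\mathbf A=\Gamma\Sigma^{1/2}+o(\sqrt N)$.

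Let $\mathbf F$ be obtained by applying $\nabla g_0$ to both halves of each row of $O\mathbf A$. Then $\mathbf F^\top\mathbf F/N$ tends to the covariance in the claim. Since $\mathbb E\nabla^2g_0(Y)=0$, Gaussian integration by parts gives $\Gamma^\top\mathbf F/N\to0$. So the projection of $\mathbf F$ onto the columns of $\Gamma$ is $o(\sqrt N)$.

Given $x,x',\mathbf A$ and $\Gamma$, the matrix $O^\top$ is a Haar isometry from the orthogonal complement of these columns to that of $Q_0$. It therefore sends the rest of $\mathbf F$ to $\Gamma'(\mathbf F^\top\mathbf F/N)^{1/2}+o(\sqrt N)$, with a fresh Gaussian matrix $\Gamma'$. The errors hold in mean square because $\|\mathbf F\|_F^2\le CN$. This proves the claim.

**Step 6: conclusion.** Let $N\to\infty$ first and then $r\to\infty$. By the claim and the definition of light coordinates,
$$\limsup_N\frac{\mathbb Ee(x)}{Np}\le Cr\exp(-c\log r/\eta_r)\longrightarrow0 .$$
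By (16), we may therefore compute mean squared gradient increments from $G$ in place of $\tilde G$.

For light $j$, replacing $\Psi'(x'_{ij})$ by $\Psi'(x_{ij})$ in $\partial_{ij}G_0(x')$ costs at most $2t\|\Psi''\|_\infty^2D_j^2=o(1)$ in mean square. The independence in the claim then gives
$$\lim_N\frac{\mathbb E|\nabla G_0(x')-\nabla G_0(x)|^2}{Np}=\frac\lambda p\sum_{j\text{ light}}\mathbb E\big(\partial_jg_0(Y')-\partial_jg_0(Y)\big)^2+o(1).$$
For every $j$, the summand is at most $2t\,\mathbb E|\nabla\partial_jg_0(Y)|^2\le8t$, by the Hermite expansion. So including the heavy coordinates changes the right side by $o(1)$.

Next, $\mathbb E(Y_j'-Y_j)^2$ equals $2\lambda t+o(1)$ for light $j$ and $0$ for heavy $j$. Thus $(Y,Y')$ can be coupled to $(X,X_{\lambda t})$ with mean squared error $o(p)$. Since $\nabla g_0$ is $2$-Lipschitz, the last display tends to $2\lambda\int_0^{\lambda t}\mathcal H$.

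Choose $N=N(r)$ large enough for this limit to hold at every rational $t$. Let $\tilde{\mathcal H}_r$ be the function attached to the pattern $\tilde G/\Lambda$, averaged over the random construction. By (13),
$$\Lambda^2\int_0^t\tilde{\mathcal H}_r\to\lambda\int_0^{\lambda t}\mathcal H .$$
The functions $\tilde{\mathcal H}_r$ are bounded and monotone, and $\mathcal H$ is continuous on $(0,\infty)$. Hence $\Lambda^2\tilde{\mathcal H}_r(s)\to\lambda^2\mathcal H(\lambda s)$ for every $s>0$.

Since $\mathcal Q(\tilde{\mathcal H}_r)\le V$, we conclude that $\lambda^2\mathcal Q(\mathcal H(\lambda\,\cdot))\le\Lambda^2V$. Letting $\lambda\to1$ and $\delta\to0$ gives $V_\infty\le V$. ∎

## Appendix B. Lemmas related to the lower bound

### B.1 Proof of Lemma 7

The acceptance rate is at most the affinity $\iint\sqrt{J(x,y)J(y,x)}$. This quantity is multiplicative over independent blocks, and each factor is at most one.

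Rescale so that $h=1$, and put $\theta=(L-m)/2$. Then $\theta\asymp L\asymp d^{-1/2}$. A Gaussian integral shows that one $N(0,1/L)$ coordinate has affinity $(1+(Lr)^3/8)^{-1/2}$. For $r>d^{1/4}$, these coordinates together give a factor of at most $\exp(-cd^{3/20})$.

For $r\le d^{1/4}$, it suffices to show that each block has affinity at most $1-cr\theta^2$ once $r$ exceeds a constant. The block potential is $f(x)=\frac12x^\top Ax+\theta g_0(x)$, with $0\prec A\preceq LI$.

Consider the antisymmetric statistic $S=\langle y-x,\nabla g_0(x)+\nabla g_0(y)\rangle$. By Cauchy–Schwarz, the affinity is at most $1-(\mathbb E_JS)^2/(2\mathbb E_JS^2)$. Also $\mathbb E_JS^2\le Cr$, because $\mathbb E|\nabla f|^2\le pL$. It remains to prove that $|\mathbb E_JS|\ge cr\theta$.

Under $N(0,A^{-1})$, a fixed trigonometric polynomial has expectation within $O(e^{-c/\theta})$ of its average over a period. Integrating by parts and expanding $e^{-\theta g_0}$, we get
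$$\mathbb E_J\langle y-x,\nabla g_0(x)\rangle=-r\,\mathbb E\Delta g_0(x)=-r\big(\theta\operatorname{avg}|\nabla g_0|^2+O(\theta^2)\big).$$

For the other half of $S$, each frequency $\omega\ne0$ contributes a multiple of
$$\mathbb E\big[\langle y-x,i\omega\rangle e^{i\langle\omega,y\rangle}\mid x\big]=-re^{-r|\omega|^2}\big(i\langle\omega,\nabla f(x)\rangle+2|\omega|^2\big)e^{i\langle\omega,x-r\nabla f(x)\rangle}.$$
Delete $\theta g_0$ from $f$, both in this formula and in the law of $x$. For $r\ge1$, this changes the expectation by $O(r^2\theta e^{-r|\omega|^2})$. The remaining Gaussian integral is $O(re^{-c/\theta})$, since $r\|A\|\to0$. For $r$ above a constant, the first half of $S$ dominates. ∎

### B.2 Proof of Lemma 9

We first show that
$$\tfrac45\psi\le\tau\psi'\le3\psi,\qquad\tau^2\psi''-\tau\psi'+2\psi\ge0.\tag{17}$$
For $c=3$, all coefficients in (4) are nonpositive after the cubic terms are combined. For $c=4/5$ and $\tau\le8$, the series is at least
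$$\tau^3\Big(\frac{11}6-\frac\tau{30}-\frac{\tau^2}{200}-\frac{\tau^3}{1800}-\frac{\tau^4}{25200}\Big)\ge0 .$$
For $\tau\ge8$, its closed form $\frac15\big((\tau-8)e^\tau+8+7\tau+3\tau^2+10\tau^3\big)$ is positive.

The last expression in (17), multiplied by $e^\tau/\tau^3$, equals
$$\frac{25}6-\frac53\tau+\sum_{k\ge5}\frac{k+4}{k!}\tau^{k-3}.$$
Its truncation at $k=8$ is convex. At $\tau=3.5$ the truncation exceeds $0.33$ and has slope in $(-0.04,0)$, and at $\tau=4$ its slope is positive. Its minimum therefore exceeds $0.31$. This proves (17).

Put $y(t)=\Sigma_g(e^t)/V$. The inequalities (17) are linear in $\psi$, so (1) gives
$$\tfrac45y\le y'\le3y,\qquad y''-2y'+2y\ge0 .$$
The function $g(\sqrt r\,\cdot)/r$ is also a pattern, so $y(t)\le e^{2t}$. In particular, $y''\ge-2e^{2t}$. Along our sequence $y(0)\to1$, and these two bounds force $y'(0)\to2$.

Variation of constants, with the kernel $e^{t-u}\sin(t-u)$, now gives
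$$y(t)\ge y_0(t)-o(1)\quad\text{on }[-\tfrac12,1],\qquad y_0(t)=e^t(\cos t+\sin t).$$
On this interval $y_0''$ increases up to $t=0$ and then decreases. So $(y_0-1-2t)/t^2$ is smallest at an endpoint. The endpoint values are $0.96\ldots$ and $0.756\ldots$, and both exceed $3/4$. Using the bounds on $y'/y$ outside the interval, we get $y\ge(1-o(1))\underline y$ on $\mathbb R$, where
$$\underline y(t)=\begin{cases}\frac3{16}e^{3(t+1/2)},&t\le-\frac12,\\[2pt] 1+2t+\frac34t^2,&-\frac12\le t\le1,\\[2pt] \frac{15}4e^{4(t-1)/5},&t\ge1.\end{cases}$$

The function $e^t\Phi(-s_*\sqrt{b\,\underline y(t)})$ vanishes as $t\to\pm\infty$, uniformly in $b\ge1/2$. It therefore suffices to prove
$$e^t\,\Phi\big(-s_*\sqrt{\underline y(t)}\big)\le\Phi(-s_*)\quad\text{for all }t.\tag{18}$$

Let $R(s)=\Phi(-s)/\varphi(s)=\int_0^\infty e^{-su-u^2/2}du$ be the Mills ratio, so that $R(s_*)=s_*$. On $[-\frac12,1]$, define $s(t)>0$ by $e^t\Phi(-s(t))=\Phi(-s_*)$, and put $z=s^2/s_*^2$. Then $s'=R(s)$, and
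$$z(0)=1,\qquad z'(0)=2,\qquad z''=2R(s)R''(s)/s_*^2 .$$
The last expression decreases in $t$, and hence so does $(z-1-2t)/t^2$.

At $t=-\frac12$, the left side of (18) is $0.2258\ldots$, which is less than $\Phi(-s_*)=0.2260\ldots$ Thus $(z-1-2t)/t^2<3/4$ there, and therefore on the whole interval. This proves (18) on $[-\frac12,1]$.

Outside the interval, write $s=s_*\sqrt{\underline y}$ and note that $s/R(s)$ is increasing. For $t\ge1$ we have $s>1.4$ and $R(1.4)<0.55$. The logarithmic derivative of the left side of (18) is then $1-\frac25s/R(s)<0$. For $t\le-\frac12$ we have $s<0.33$ and $R(0.33)>0.9$, so it is $1-\frac32s/R(s)>0$. This proves (18) everywhere. The matching lower bound follows by taking $r=1$. ∎

## References

- J. Altschuler and S. Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. *J. ACM*, 2024.
- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.
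- D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.
- C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 1985.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.
- F. Chen, S. Chewi, A. Rakhlin and M. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.
- Y. Chen and K. Gatmiry. A simple proof of the mixing of Metropolis-adjusted Langevin algorithm under smoothness and isoperimetry. Preprint, 2023.
- S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*, 2021.
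- J. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 1985.
- Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.
- R. Dwivedi, Y. Chen, M. Wainwright and B. Yu. Log-concave sampling: Metropolis–Hastings algorithms are fast. *JMLR*, 2019.
- A. Ehrhard. Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes. *Ann. Sci. École Norm. Sup.*, 1984.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
- Y. T. Lee, R. Shen and K. Tian. Logsmooth gradient concentration and tighter runtimes for Metropolized Hamiltonian Monte Carlo. *COLT*, 2020.
- Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.
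- G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.
- Q. Qin. A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847, 2026.
- S. Rangan, P. Schniter and A. Fletcher. Vector approximate message passing. *IEEE Trans. Inform. Theory*, 2019.
- G. Roberts and J. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B*, 1998.
- G. Talenti. Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa*, 1976.
- J. L. Vázquez. Symétrisation pour $u_t=\Delta\varphi(u)$ et applications. *C. R. Acad. Sci. Paris*, 1982.
- J. Vogrinc and W. Kendall. Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Ann. Appl. Probab.*, 2021.
- K. Wu, S. Schmidler and Y. Chen. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *JMLR*, 2022.
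- G. Zanella, M. Bédard and W. Kendall. A Dirichlet form approach to MCMC optimal scaling. *Stochastic Process. Appl.*, 2017.
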